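\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Why does one condition govern ancestral state reconstruction? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nested phylogenies of bounded height, Ho and Dinh showed that a single condition on the trees decides whether the ancestral state can be estimated consistently under the Brownian motion, regular discrete, and threshold models.
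Their proof treats the models separately and imports the discrete case from a theorem of Fan and Roch.
We give a short, self-contained proof of the whole result, including the discrete case.
The idea is to select, by compactness, a sequence of leaves that split off ever closer to the root and whose depths converge.
Two late leaves of this sequence behave like independent draws from one fixed distribution, so the same law of large numbers recovers the root in all three models.
\end{abstract}

\section{Introduction}

The traits of sampled species carry information about the trait of their common ancestor, and ancestral state reconstruction is the task of extracting it.
Related species share part of their history, so their traits are dependent, and even an infinite sample may leave the ancestor uncertain.
It is therefore natural to ask which growing phylogenies admit a consistent estimator of the state at the root.

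Under the Brownian motion (BM) model, \citet{ane2008} showed that the maximum likelihood estimator (MLE) is consistent exactly when $\one^\top \V_n^{-1}\one \to \infty$, where $\V_n$ is the matrix of shared path lengths.
For discrete traits, \citet{gascuel2010} reconstructed the root from state frequencies on trees whose lineages mostly separate early.
\citet{fan2018} then found the exact requirement, the big bang condition, which asks for unboundedly many lineages arbitrarily near the root.
\citet{hodinh2022} proved that the two conditions agree for nested trees of bounded height, and that they characterize consistent reconstruction under the BM, regular discrete, and threshold models.
\citet{vu2022} extended the characterization to continuous traits for which the mean of a transformed trait evolves affinely.

The existing proof of the Ho--Dinh theorem is assembled from several arguments.
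For the BM and threshold models, it uses Kullback--Leibler divergences with Vajda's inequality, the Woodbury identity, Lancaster's maximal correlation inequality, and a separate case for leaves that approach the root.
For discrete models, it invokes the theorem of Fan and Roch.
Their proof, which also covers countable state spaces, reduces consistency to separation in total variation, extracts suitable subtrees, runs the chain beyond the leaves to equalize their depths, and bounds the variance of the resulting state counts.

In this work, we prove the full theorem without these tools.
The new step is to choose one infinite set of leaves that separate near the root \emph{and have converging depths}.
Pairs of such leaves then have a limiting law, so continuity takes the place of the covariance bounds, and unequal depths need no correction.
Beyond the Markov property, we use the Bolzano--Weierstrass theorem, the continuous mapping theorem, and the Chebyshev and Cauchy--Schwarz inequalities.

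The remaining ideas come from earlier work.
Keeping only leaves that separate early is due to \citet{fan2018}.
Second moments of leaf frequencies, and the comparison of these frequencies with rows of the transition matrix, appear in \citet{gascuel2010}.
Our necessity proof is a condensed form of the truncation argument of \citet[Section~3]{fan2018}, which \citet{vu2022} applied to continuous traits.
Compactness was used for a different purpose by \citet{hosusko2022}, who pass to limits of edge-length distributions to study the MLE on star trees.

\section{Settings}

Let $(\tree_n)_{n \ge 1}$ be a known sequence of finite trees with a common root, positive edge lengths, and arbitrary node degrees.
Edges are regarded as line segments.
The tree $\tree_n$ has leaves $1,\dots,n$, and the sequence is \emph{nested}: $\tree_{n-1}$ is the union of the paths in $\tree_n$ from the root to $1,\dots,n-1$.
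The \emph{depth} of a point is its distance from the root.
We write $t_i$ for the depth of leaf $i$ and assume that $t_i \le H < \infty$ for all $i$.
Let $t_{ij}$ be the length of the common part of the paths from the root to $i$ and to $j$, and put $\V_n = (t_{ij})_{i,j \le n}$.

A Markov process $X(t)$ starts from an unknown value $x$ at the root and runs down the tree, continuing independently along the branches that leave each node.
We write $\PP_x$ and $\E_x$ for probability and expectation, and $X_i$ for the value at leaf $i$.
Each model specifies the process and a map $\phi$ into a Euclidean space.
The observations are $Y_i = \phi(X_i)$, and the ancestral state is $\rho = \phi(x)$.
An estimator $\hat\rho_n$ based on $\mathbf{Y}_n = (Y_1,\dots,Y_n)$ is \emph{consistent} if $\hat\rho_n \to \phi(x)$ in $\PP_x$-probability for every $x$.

\paragraph{Brownian motion model}
Here $X$ is a Brownian motion with variance parameter $\sigma^2 > 0$, and $\phi$ is the identity.
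Thus $\mathbf{Y}_n \sim \mathcal{N}(x\one, \sigma^2\V_n)$.
The matrix $\V_n$ is positive definite, because each leaf receives an independent increment along its terminal edge.
Our proofs apply whether or not $\sigma^2$ is known.

\paragraph{Discrete models}
Here $X$ is a Markov chain on $r \ge 2$ states with known transition matrices $\mathbf{P}(t) = e^{t\mathbf{Q}}$.
We record state $y$ as the $y$-th standard basis vector $\phi(y)$ of $\mathbb{R}^r$, so that an average of observations is a vector of state frequencies.
The model is \emph{regular} if $\mathbf{P}(t)$ has distinct rows for every $t$ and each entry $P_{yz}(t)$ is positive for some $t > 0$.
Each entry is then positive for all $t>0$, since for large $q$ the matrix $e^{qt}\mathbf{P}(t) = e^{t(\mathbf{Q} + q\mathbf{I})}$ is a power series in $t$ with nonnegative coefficients.

\paragraph{Threshold model}
Here $X$ is again a Brownian motion, but $\phi(y) = 1$ for $y \ge 0$ and $\phi(y) = -1$ for $y<0$.
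The ancestral state is $\sign(x)$.
We take $x \ne 0$, as the proof of \citet{hodinh2022} implicitly does; Remark~\ref{rem:zero} shows that $x=0$ may also be allowed.

\medskip
For $s>0$, let $\tree_n(s)$ be the tree formed by the points of $\tree_n$ of depth at most $s$, and let $\partial\tree_n(s)$ be its set of leaves.

\begin{mydef}[\citealp{fan2018}]
The big bang condition holds if $\lim_{n\to\infty}|\partial\tree_n(s)| = \infty$ for every $s>0$.
\end{mydef}

\section{Necessary and sufficient condition for consistent reconstruction}

Our goal is the following result.

\begin{thm}[\citealp{hodinh2022}]
\label{thm:main}
Let $(\tree_n)$ be nested trees of bounded height.
\begin{itemize}
\item The big bang condition holds if and only if $\one^\top\V_n^{-1}\one \to \infty$.
\item Under each of the BM, regular discrete, and threshold models, the ancestral state has a consistent estimator if and only if these conditions hold.
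\end{itemize}
\end{thm}

We begin with a dichotomy for the trees (Lemma~\ref{lem:tree}).
Its first half yields consistent estimators in all three models (Theorem~\ref{thm:sufficient}), and its second half rules them out (Theorem~\ref{thm:necessary}).
The equivalence of the two conditions then follows from the BM case (Theorem~\ref{thm:equivalent}).

\begin{lemma}
\label{lem:tree}
If the big bang condition holds, then there are an infinite set $K$ of leaves and a number $\tau \in [0,H]$ such that
\begin{equation}
\label{eq:star}
(t_i,\, t_j,\, t_{ij}) \to (\tau,\, \tau,\, 0) \qquad \text{as } i,j \to \infty \text{ in } K \text{ with } i \ne j.
\end{equation}
If it fails, then there are $s>0$ and $N$ such that $\tree_n(s) = \tree_N(s)$ for all $n \ge N$.
\end{lemma}

\begin{proof}
The tree $\tree_n$ arises from $\tree_{n-1}$ by attaching one edge at a point that is not a leaf.
Let $a_n$ be the depth of this point.
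The truncation at level $s$ gains one leaf if $a_n < s$ and is unchanged otherwise.
So the big bang condition says exactly that $\liminf_n a_n = 0$, and when it fails, some truncation eventually stops changing.
When it holds, take a subsequence along which $a_n \to 0$, and then a further subsequence $K$ along which $t_n \in [0,H]$ converges to some $\tau$.
For $i<j$, the path to $i$ lies in $\tree_{j-1}$, so $t_{ij} \le a_j$.
This gives \eqref{eq:star}.
\end{proof}

\subsection{Sufficiency of the big bang condition}

Assume the big bang condition, and take $K$ and $\tau$ from Lemma~\ref{lem:tree}.
For $n \ge \min K$, define
\[
K_n = K \cap \{1,\dots,n\}, \qquad
\overline{Y}_n = \frac{1}{|K_n|}\sum_{i \in K_n} Y_i, \qquad
\theta = \E_x\,\phi(X(\tau)).
\]

\begin{lemma}
\label{lem:lln}
In all three models, $\E_x\|\overline{Y}_n - \theta\|^2 \to 0$.
\end{lemma}

\begin{proof}
Put $c_{ij} = \E_x\langle Y_i - \theta,\, Y_j - \theta\rangle$.
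We claim that the $c_{ij}$ are bounded and tend to $0$ in the limit \eqref{eq:star}.
Under the BM model this is immediate, since $\theta = x$ and $c_{ij} = \sigma^2 t_{ij}$.

Under the other two models, $(X_i,X_j)$ converges in distribution to a pair of independent copies of $X(\tau)$.
Indeed, in the threshold model the pair is Gaussian with mean $(x,x)$, and its covariance matrix tends to $\sigma^2\tau\mathbf{I}$.
In a discrete model, $\mathbf{P}(t)$ is continuous and $\mathbf{P}(0) = \mathbf{I}$, so
\[
\PP_x(X_i = y,\, X_j = y') = \sum_z P_{xz}(t_{ij})\,P_{zy}(t_i - t_{ij})\,P_{zy'}(t_j - t_{ij}) \to P_{xy}(\tau)\,P_{xy'}(\tau).
\]
In both cases $\phi$ is bounded and almost surely continuous at $X(\tau)$.
(In the threshold model, $X(\tau)$ has a density if $\tau>0$ and equals $x \neq 0$ if $\tau = 0$.)
Hence the $c_{ij}$ are bounded, and by the continuous mapping theorem they tend to $\|\E_x\,\phi(X(\tau)) - \theta\|^2 = 0$.
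This proves the claim.

Given $\epsilon>0$, choose $M$ such that $|c_{ij}| \le \epsilon$ for all distinct $i,j \in K$ larger than $M$.
At most $(2M+1)|K_n|$ pairs in $K_n \times K_n$ are not of this kind.
Therefore
\[
\E_x\|\overline{Y}_n - \theta\|^2 = \frac{1}{|K_n|^2}\sum_{i,j \in K_n} c_{ij} \le \epsilon + \frac{2M+1}{|K_n|}\,\sup_{i,j \in K}|c_{ij}|,
\]
and the last term tends to $0$.
\end{proof}

\begin{thm}
\label{thm:sufficient}
If the big bang condition holds, then each of the three models admits a consistent estimator.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lln} and Chebyshev's inequality, $\overline{Y}_n \to \theta$ in probability.
It remains to read off the ancestral state.
\begin{itemize}
\item Under the BM model, $\theta = x$. Report $\overline{Y}_n$.
\item Under a regular discrete model, $\theta$ is row $x$ of $\mathbf{P}(\tau)$, one of finitely many distinct rows. Report a state whose row is nearest to $\overline{Y}_n$.
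\item Under the threshold model, $\theta = 2\,\PP_x(X(\tau) \ge 0) - 1$. This is nonzero and has the sign of $x$, because $X(\tau) \sim \mathcal{N}(x,\sigma^2\tau)$. Report the sign of $\overline{Y}_n$. \qedhere
\end{itemize}
\end{proof}

\subsection{Necessity of the big bang condition}

\begin{thm}
\label{thm:necessary}
If the big bang condition fails, then none of the three models admits a consistent estimator.
\end{thm}

\begin{proof}
Take $s$ and $N$ from Lemma~\ref{lem:tree}, and let $U$ be the vector of values of $X$ at the leaves of the finite tree $\tree_N(s)$.
At positive times, the transition densities of $X$ with respect to Lebesgue or counting measure are everywhere positive.
Hence $U$ has an everywhere positive density $f_x$ under each $\PP_x$.

Fix root values $x,x'$ with $\phi(x) \ne \phi(x')$, and let $A_n$ be the event that an estimator $\hat\rho_n$ is closer to $\phi(x')$ than to $\phi(x)$.
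Consistency would imply $\PP_x(A_n) + \PP_{x'}(A_n^c) \to 0$.
For $n \ge N$, every path from the root to a leaf of $\tree_n$ meets $\partial\tree_N(s)$.
By the Markov property, $g_n(u) = \PP(A_n \mid U = u)$ does not depend on the root value.
Therefore
\[
\PP_x(A_n) + \PP_{x'}(A_n^c) = \int \big[\, g_n f_x + (1-g_n) f_{x'} \big] \ge \int \min(f_x, f_{x'}) > 0.
\]
The last integral does not depend on $n$, so $\hat\rho_n$ is not consistent.
\end{proof}

\subsection{Equivalence of the two conditions}

\begin{thm}
\label{thm:equivalent}
The big bang condition holds if and only if $\one^\top\V_n^{-1}\one \to \infty$.
\end{thm}

\begin{proof}
We work under the BM model.
If the big bang condition holds, write $\overline{Y}_n = \w_n^\top\mathbf{Y}_n$, where $\w_n^\top\one = 1$.
Lemma~\ref{lem:lln} says that $\w_n^\top\V_n\w_n \to 0$.
As in the Gauss--Markov theorem, the Cauchy--Schwarz inequality gives
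\[
1 = (\w_n^\top\one)^2 \le (\w_n^\top\V_n\w_n)\,(\one^\top\V_n^{-1}\one),
\]
so $\one^\top\V_n^{-1}\one \to \infty$.

Conversely, the estimator $\one^\top\V_n^{-1}\mathbf{Y}_n/(\one^\top\V_n^{-1}\one)$, which is the MLE, has mean $x$ and variance $\sigma^2/(\one^\top\V_n^{-1}\one)$.
If $\one^\top\V_n^{-1}\one \to \infty$, it is consistent, and Theorem~\ref{thm:necessary} gives the big bang condition.
\end{proof}

Theorems~\ref{thm:sufficient}, \ref{thm:necessary}, and \ref{thm:equivalent} together prove Theorem~\ref{thm:main}.

\begin{remark}
\label{rem:zero}
Theorem~\ref{thm:main} remains true if the threshold model allows $x=0$, with any convention for $\sign(0)$.
Only sufficiency needs an argument.
Since $a_j \to 0$ along $K$, we can thin $K$ so that its $m$-th element $j$ satisfies $a_j \le t_i/m$ for all earlier elements $i$.
The correlation of $X_i$ and $X_j$ is then $t_{ij}/\sqrt{t_it_j} \le \sqrt{a_j/t_i} \le m^{-1/2}$.
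When $x=0$, standardizing $X_i$ and $X_j$ does not change their signs, so $\E_0 Y_iY_j \to 0$.
The last step of the proof of Lemma~\ref{lem:lln} gives $v_n = \E_0\overline{Y}_n^2 \to 0$, and $v_n$ does not depend on $\sigma$.
Report $\sign(0)$ if $|\overline{Y}_n| \le v_n^{1/4}$, and $\sign(\overline{Y}_n)$ otherwise.
For $x=0$, the error probability is at most $v_n^{1/2}$ by Chebyshev's inequality.
For $x \ne 0$, it tends to $0$ because $\overline{Y}_n \to \theta \ne 0$ in probability.
\end{remark}

\section{Unbounded heights}

The height bound served only to make the depths of the selected leaves converge.
Consequently, Theorem~\ref{thm:necessary} holds for all nested trees, and $\one^\top\V_n^{-1}\one \to \infty$ always implies the big bang condition; both facts are already noted by \citet{hodinh2022}.
Our sufficiency proof applies whenever $a_n \to 0$ along some subsequence on which $t_n$ is bounded, however deep the other leaves are.
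Some restriction on the depths is unavoidable, as the star trees of \citet[Section~4]{hodinh2022} show.

\section{Conclusion and Discussion}

The proof explains why the three models share one criterion.
A nested sequence of trees with bounded heights behaves in one of two ways.
Either it contains a set of leaves that asymptotically forms a star with equal edge lengths, or all information about the root passes through a fixed finite set of points.
In the first case, a sample mean identifies the ancestral state.
In the second, the distributions at those points overlap, which keeps the error away from zero.

The compactness argument gives no rate of convergence, and the choice of $K$ and $\tau$ depends on the whole sequence of trees.
This suffices for Theorem~\ref{thm:main}, which concerns existence, but our estimators discard data and are not intended to be efficient.
Quantitative error bounds for discrete models can be found in \citet{fan2018}.

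\end{document}
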